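# Quantum Robust Optimization at Cost Polylogarithmic in the Dimension of Block-Encoded Ellipsoidal Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** The quantum algorithm of Lim, Doriguello and Rebentrost for robust optimization saves at most a square root in the noise dimension $d$ and leaves the nominal solver classical. We consider ellipsoidal perturbations $\sum_ju_jP_j$ with $\|u\|\le1$. The $P_j$ are Hermitian $N\times N$ matrices with $\sum_jP_j^2\preceq I$, given by a block-encoding of $\sum_j|j\rangle\otimes P_j$. We show that a quantum computer can replace this ellipsoid, up to error $\epsilon$ in operator norm, by a random one of dimension $O(\epsilon^{-2}\log N)$. Any algorithm making $Q$ queries to the small ellipsoid can be run with $\widetilde O(Q^2)$ queries to the original one, and $d$ enters only polylogarithmically in the gate count. For Gibbs sampling we avoid the squaring. Consequently, up to factors polynomial in $1/\epsilon$ and $\log(mn)$, semidefinite programs over $n\times n$ density matrices with $m$ robust scalar constraints are solved with $\sqrt m+\sqrt n$ queries. Robust convex quadratic programs over the unit ball are solved with $\sqrt m$ queries. Errors are additive, and solutions are returned as quantum states. At constant accuracy both bounds are optimal up to polylogarithmic factors, even without uncertainty.

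## 1 Introduction

### 1.1 Robust optimization and quantum solvers

A robust program asks for a point that remains feasible under every admissible perturbation of the data:
$$
\exists?\;x\in\mathcal D:\qquad f_i(x,u_i)\le0\quad\text{for all }u_i\in\mathcal U\subseteq\mathbb R^d,\ i\in[m].
$$
Ben-Tal, Hazan, Koren and Mannor (2015) reduced it to a short sequence of nominal problems, in which an online learner fixes the noise vectors. Lim, Doriguello and Rebentrost (2023) accelerated the noise updates by quantum sampling. Their gain is at most quadratic in $md$ and vanishes for dense gradients. They took this as a sign that the framework resists large speedups, and asked whether quantum methods help with robust quadratic programs.

Behind this lies a more basic question: does a fast quantum algorithm for a nominal problem give a comparably fast one for its robust counterpart?

The obstacle is the noise vector. A quantum solver returns a state $X$, and the worst noise for $X$ has $d$ entries that depend on $X$. Writing them down costs at least $d$. Learning $X$ instead costs a polynomial in its dimension. Recomputing the noise on demand makes each round call the earlier rounds many times, so the cost is exponential in the number of rounds.

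### 1.2 Problem setting

We treat ellipsoidal uncertainty, as in all the applications of Lim et al. A data matrix is perturbed by
$$
P(u)=\sum_{j=1}^du_jP_j,\qquad u\in\mathbb R^d,\ \|u\|\le1,
$$
where the $P_j$ are Hermitian $N\times N$ matrices with $\sum_jP_j^2\preceq I$. The input is a unitary $U_P$ that block-encodes $\sum_j|j\rangle\otimes P_j$. For $m$ constraints on $n\times n$ matrices, the $P_j$ are block diagonal and $N=mn$. All errors are additive in this normalization.

This input model is stronger than the entrywise one of Lim et al. Remark 1 gives the cost of converting between the two kinds of access.

### 1.3 Our results

**Main result (Theorems 1 and 4).** *In this model, with high probability, the ellipsoid $\{P(u):\|u\|\le1\}$ is within Hausdorff distance $\epsilon$, in operator norm, of a random ellipsoid of dimension $O(\epsilon^{-2}\log N)$. Any algorithm making $Q$ queries to one draw of the random ellipsoid can be simulated with $\widetilde O(Q^2)$ queries to $U_P$. The gate overhead is polynomial in $Q$ and $\log(Nd/\epsilon)$.*

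The algorithm may be adaptive and may measure. The constraints need only be Lipschitz in the perturbation, in operator norm. They need not be concave in it.

The geometric half follows quickly from known Gaussian inequalities. The work lies in the simulation. For a stored Gaussian vector $h$, the standard block-encoding of $P(h)$ has normalization $\|h\|\approx\sqrt d$, although $\|P(h)\|=O(\sqrt{\log N})$.

We therefore keep the Gaussian vectors in superposition, in the Hermite basis. On polynomials of degree at most $K$, multiplication by $P(h)$ has normalization $2\sqrt K$, whatever $d$ is. We bound the degree needed by analytic continuation in $h$. The same method shows that the $\sqrt n$ Grover iterations of a Gibbs sampler add only polylogarithmically to the degree (Theorem 5).

Table 1 lists the consequences.

| Problem | Queries | Reference |
|---|---|---|
| Noise acting linearly on a state, with any $Q$-query quantum nominal solver | $m^2Q^2$ | Theorem 6 |
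| Robust LP over the simplex, robust SDP over density matrices | $\sqrt m+\sqrt n$ | Theorem 7 |
| Robust convex quadratic program over the unit ball | $\sqrt m$ | Theorem 8 |

*Table 1. Queries to block-encoded, normalized data, omitting factors polynomial in $1/\epsilon$ and $\log(mn)$. In the last two rows, the gate count is larger by such a factor times $\operatorname{polylog}d$.*

For comparison, on robust SDPs the algorithm of Lim et al. uses between $m\sqrt d$ and $md$ subgradient queries per round, plus one classical SDP solve. Theorem 7 includes the nominal work. It bounds the trace of the variable, whereas they bound its Frobenius norm. Theorem 8 answers their question on quadratic programs in the block-encoding model.

The geometric half also gives a classical additive approximation scheme for uncertain linear matrix inequalities over the simplex, the NP-hard form of robust SDP (Corollary 9).

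### 1.4 Related work

The reduction of Ben-Tal et al. was developed further by Ho-Nguyen and Kılınç-Karzan (2018) and by Besançon and Kurtz (2024). These methods store the noise explicitly.

Quantum SDP solvers began with Brandão and Svore (2017). The dependence $\sqrt m+\sqrt n$ for nominal programs is due to Brandão et al. (2019) and van Apeldoorn and Gilyén (2019a), and the outer loop of our Algorithm 1 is theirs. Franco Garrido, Dalzell and McArdle (2025) treat second-order cone programs by multiplicative weights. The exponential cost of iterating on amplitude-encoded vectors appears in Rebentrost et al. (2019).

Dimension reduction governed by Gaussian width is classical. We use the form of Schechtman (2006) and Liaw et al. (2017). Pilanci and Wainwright (2015) apply such sketches to convex programs. Related approximation schemes for tensor and operator norms are given by Fernandez de la Vega et al. (2005), with error relative to the Frobenius norm, and by Brandão and Harrow (2015).

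Holding randomness in superposition is the idea behind the disorder averaging of Paredes, Verstraete and Cirac (2005) and the compressed oracles of Zhandry (2019). Tong et al. (2022) bound the error of truncating bosonic modes. Bravyi et al. (2025, 2026) use low-degree Hermite expansions in exponentially many variables to simulate stochastic differential equations. Our contribution is to use such a register as a reusable random projection of block-encoded data, and to control its size under amplitude amplification.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_1$ for the trace norm, and $B^d$ for the unit ball of $\mathbb R^d$. Throughout, $\epsilon,\delta\in(0,1/2)$.

### 2.1 The computational model and oracles

We allow arbitrary one- and two-qubit gates and, like Lim et al., ignore rounding in classical arithmetic. A unitary *block-encodes* a possibly rectangular matrix if fixing some input qubits and some output qubits to $|0\rangle$ leaves that matrix. Oracles may be controlled and inverted.

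**Definition 1 (Noise oracle).** Let $P_1,\dots,P_d$ be Hermitian $N\times N$ matrices with $\sum_jP_j^2\preceq I$. The oracle $U_P$ block-encodes $\mathbf P=\sum_j|j\rangle\otimes P_j$. We put $\mathcal E(P)=\{P(u):u\in B^d\}$.

Note that $\|P(u)\|\le\|u\|$. With $m$ constraints we take $P_j=\bigoplus_iP_{ij}$ and write $P_i(u)=\sum_ju_jP_{ij}$.

**Definition 2 (Solving a robust program).** An $\epsilon$-approximate solution satisfies every constraint up to $\epsilon$, for all noise vectors. A correct output is either $s$ copies of the state encoding one such solution or, if the program is infeasible, the flag `INFEASIBLE`. An algorithm *$\epsilon$-solves the program with error $\delta$* if its output is within trace distance $\delta$ of a mixture of correct outputs.

**Remark 1.** Suppose we only have block-encodings of the matrices $P_j/p$, controlled on $j$, with $p\le1$. A uniform superposition over $j$ block-encodes $\mathbf P/(p\sqrt d)$. Singular value amplification (Gilyén et al., 2019) then gives $\mathbf P/2$, to negligible error, with $\widetilde O(1+p\sqrt d)$ calls. This is $\widetilde O(\sqrt d)$ at worst, and $\widetilde O(1)$ for evenly spread noise, $p=O(d^{-1/2})$.

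When $U_P$ is an arbitrary circuit, even the case $N=1$ is BQP-hard. Take $\mathbf P$ to be the accepting part of the output of a circuit with real gates. Then $\max_{u\in B^d}P(u)$ is the square root of its acceptance probability.

### 2.2 Known tools

**Fact 1 (Tropp, 2015, Theorem 4.1.1).** For a standard Gaussian $h\in\mathbb R^d$, we have $\mathbb E\|P(h)\|\le\sqrt{2\ln(2N)}$ and $\Pr[\|P(h)\|\ge t]\le2Ne^{-t^2/2}$.

**Fact 2 (Schechtman, 2006; Liaw et al., 2017).** Let $S\subset\mathbb R^d$ be bounded and let $\gamma$ be a $k\times d$ standard Gaussian matrix. With probability at least $1-2e^{-t^2}$,
$$
\sup_{g\in S}\Big|\,\|\gamma g\|-\sqrt k\,\|g\|\,\Big|\le C\Big(\mathbb E\sup_{g\in S}|\langle h,g\rangle|+t\sup_{g\in S}\|g\|\Big),
$$
where $C$ is an absolute constant.

**Fact 3 (Gilyén et al., 2019; for the polynomial in (b), van Apeldoorn and Gilyén, 2019b).** Let $A$ be Hermitian.

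- (a) Given a block-encoding of $A/\kappa$, one can implement $e^{\mathrm iA}$ to error $\nu$ with $O(\kappa+\log(1/\nu))$ uses.
- (b) For $\beta\ge2$ and $0<\xi\le1/20$, there is a real polynomial $\varphi$ of degree $O(\beta\log(1/\xi))$ with $|\varphi|\le1/2$ on $[-1,1]$ and $|\varphi(x)-e^{-\beta x/2}/4|\le\xi$ on $[0,1]$. A fixed circuit with $O(\deg\varphi)$ uses of a block-encoding of $A$ block-encodes $\varphi(A)$.
- (c) Suppose $A\succeq I$, $\|b\|\ge1$, and $A/\kappa$ and $b/\kappa$ are block-encoded. Then the state proportional to $A^{-1}b$ can be prepared to error $\nu$ with $\operatorname{poly}(\kappa,\log(1/\nu))$ uses.

**Fact 4 (Two-phase search; van Apeldoorn and Gilyén, 2019a).** Suppose $m$ tests on a state $\varrho$ are implemented by one circuit controlled on $i\in[m]$. There is an algorithm that uses $\operatorname{polylog}(m/\nu)$ copies of $\varrho$ and $\sqrt m\operatorname{polylog}(m/\nu)$ calls to the circuit and its inverse. With probability at least $1-\nu$, it either returns a test that accepts with probability at least $1/3$, or correctly reports that every test accepts with probability below $2/3$.

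**Fact 5 (Matrix multiplicative weights; Arora and Kale, 2007).** Let $L_1,\dots,L_T$ be Hermitian $n\times n$ matrices of norm at most $3$. Let $\eta\le1/3$, and let $X_t$ be the state proportional to $\exp(-\eta\sum_{r<t}L_r)$. For every state $X$,
$$
\sum_t\operatorname{tr}(L_tX_t)\le\sum_t\operatorname{tr}(L_tX)+9\eta T+\frac{\ln n}{\eta}.
$$

## 3 A low-dimensional uncertainty set

**Definition 3 (Sketch).** For a sufficiently large absolute constant $C$, set
$$
k=\lceil C\epsilon^{-2}\ln(2N/\delta)\rceil,\qquad L=\sqrt{2\ln(4Nk/\delta)},\qquad\alpha=\sqrt{L^3/\epsilon}\ge1.
$$
Let $\gamma$ be a $k\times d$ standard Gaussian matrix with rows $\gamma_l$. The *$(\epsilon,\delta)$-sketch* of $P$ consists of the matrices
$$
\widetilde P_l=\frac{\alpha}{\sqrt k}\,\sin\!\big(P(\gamma_l)/\alpha\big),\qquad l\in[k].
$$
A *sketch query* applies $\sum_l|l\rangle\langle l|\otimes e^{\mathrm iP(\gamma_l)/\alpha}$, possibly controlled or inverted.

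For $w\in B^k$ we have $\sum_l|w_l|\le\sqrt k$. A linear combination of unitaries therefore block-encodes $\widetilde P(w)/\alpha$ exactly with two sketch queries. The sine makes this valid for every $\gamma$.

**Theorem 1.** *With probability at least $1-\delta$, the Hausdorff distance in operator norm between $\mathcal E(P)$ and $\mathcal E(\widetilde P)$ is at most $\epsilon$. The same holds with $P(\gamma_l)/\sqrt k$ in place of $\widetilde P_l$.*

*Proof.* For Hermitian $X$, let $g(X)=(\operatorname{tr}P_jX)_j\in\mathbb R^d$. The support function of $\mathcal E(P)$ at $X$ is $\|g(X)\|$. That of the ellipsoid generated by the matrices $P(\gamma_l)/\sqrt k$ is $\|\gamma g(X)\|/\sqrt k$. The Hausdorff distance between two compact convex sets is the largest difference of their support functions on the dual unit ball, which here is $\{\|X\|_1\le1\}$.

Let $S=\{g(X):\|X\|_1\le1\}$. Then $\sup_{g\in S}|\langle h,g\rangle|=\|P(h)\|\le\|h\|$, so $S\subseteq B^d$. By Facts 1 and 2, with probability at least $1-\delta/2$ the distance is $O(\sqrt{\ln(2N/\delta)/k})\le\epsilon/2$.

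By Fact 1, all the norms $\|P(\gamma_l)\|$ are at most $L$ with probability at least $1-\delta/2$. In that case
$$
\|\alpha\sin(P(\gamma_l)/\alpha)-P(\gamma_l)\|\le\frac{L^3}{6\alpha^2}=\frac\epsilon6.
$$
Since $\sum_l|w_l|\le\sqrt k$, inserting the sine moves each point of the ellipsoid by at most $\epsilon/6$. ∎

We call the sketch *good* when this conclusion holds. If the $P_j$ are block diagonal, so are the $\widetilde P_l$, and the conclusion passes to every block.

**Remark 2.** The dimension $k$ is optimal. Take $P_j=|j\rangle\langle j|$. Passing to diagonals turns any $k$-dimensional approximation of $\mathcal E(P)$ into a $k$-dimensional subspace that approximates $B^N$ in $\ell_\infty$. The width bound of Garnaev and Gluskin (1984) then forces $k=\Omega(\epsilon^{-2}\log N)$ whenever $\epsilon\ge N^{-1/3}$ is below a small constant.

Hermiticity also matters. For $P_j=|j\rangle\langle1|$ we still have $\|\mathbf P\|=1$, but $\mathcal E(P)$ is isometric to $B^d$ and cannot be compressed.

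## 4 A quantum noise memory

### 4.1 Simulating the sketch

Let $\mathcal A$ be an algorithm that makes $Q\ge1$ sketch queries. Its input state and its other operations do not depend on $\gamma$. These operations may include measurements and calls to other oracles, including $U_P$. The *ideal execution* draws $\gamma$ once and uses it in all queries. The *ideal output* is the resulting output state, averaged over $\gamma$.

For the analysis we purify $\mathcal A$ on a finite-dimensional workspace $\mathcal W$. We view each query as the evolution $e^{\mathrm itG/\alpha}$ for $0\le t\le1$, where
$$
G=\operatorname{diag}(0,1,-1)\otimes\sum_l|l\rangle\langle l|\otimes P(\gamma_l).
$$
The first factor selects no query, a query or an inverse query.

Let $\Psi_t(\gamma)$ be the state at query time $t\in[0,Q]$. Let $\mathcal H$ be the $L^2$ space of the standard Gaussian measure on $\mathbb R^{k\times d}$. The function $\Psi_t$ is a unit vector in $\mathcal W\otimes\mathcal H$, and tracing out $\mathcal H$ averages over $\gamma$.

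We use the standard Hermite decomposition $\mathcal H=\bigoplus_r\mathcal H_r$ (Janson, 1997). It identifies $\mathcal H_r$ with the symmetric subspace of $(\mathbb C^k\otimes\mathbb C^d)^{\otimes r}$. Multiplication by $\gamma_{lj}$ becomes $\hat a_{lj}+\hat a_{lj}^\dagger$, where
$$
\hat a_{lj}=\sqrt r\;I^{\otimes(r-1)}\otimes\langle l,j|\quad\text{on }\mathcal H_r.
$$
Let $\Pi_K$ be the projector onto degrees at most $K$. Our *noise memory* stores the range of $\Pi_K$ in $O(K\log(kd))$ qubits. It has a counter $r$ and $K$ slots. The first $r$ slots hold a symmetric state and the others are zero. It starts with $r=0$, which represents the constant function $1$.

**Lemma 2.** *Suppose $K\ge1$ and $\|(I-\Pi_K)\Psi_t\|\le\nu$ for all $t$. Then the ideal output can be prepared within trace distance $\nu(1+Q\sqrt{K+1})+\delta/2$. Each sketch query is replaced by $O(\sqrt K+\log(Q/\delta))$ queries to $U_P$, each accompanied by $\operatorname{poly}(K,\log(Nkd))$ gates.*

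*Proof.* Write $G=\operatorname{diag}(0,1,-1)\otimes(D+D^\dagger)$, where
$$
D=\sum_{l,j}|l\rangle\langle l|\otimes P_j\otimes\hat a_{lj}.
$$
On degree $r$, the operator $D/\sqrt r$ does two things to slot $r$. It checks that the first half of the slot agrees with the register $l$ and erases that half. It also applies $\sum_j\langle j|\otimes P_j$ to the second half and the system. This last map is $\mathbf P^\dagger$, because the $P_j$ are Hermitian. Hence $D$ has norm at most $\sqrt r$ on degree $r$.

We block-encode $D\Pi_K/\sqrt K$ as follows. First project onto valid memory states, by testing the unused slots and applying the symmetrizer
$$
S_r=\frac1r\Big(I+\sum_{r'<r}\mathrm{SWAP}_{r',r}\Big)S_{r-1}.
$$
This is a product of convex combinations of unitaries, so it needs no extra normalization. Next multiply by $\sqrt{r/K}$ with a rotation, perform the two operations on slot $r$, and decrease the counter. The remaining slots are still symmetric, and we have used $U_P^\dagger$ once.

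Thus two queries block-encode $G_K/(2\sqrt K)$, where $G_K=\Pi_KG\Pi_K$. We replace each sketch query by $e^{\mathrm iG_K/\alpha}$, implemented to error $\delta/(2Q)$ by Fact 3(a).

It remains to compare the evolutions under $G$ and $G_K$. The function $\Psi_t$ is bounded, so it lies in the domain of $G$. During a query,
$$
\frac{d}{dt}\Pi_K\Psi_t=\frac{\mathrm i}{\alpha}G_K\Pi_K\Psi_t+\frac{\mathrm i}{\alpha}\Pi_KG(I-\Pi_K)\Psi_t.
$$
Only degree $K+1$ contributes to the last term, so its norm is at most $\nu\sqrt{K+1}$. All other operations commute with $\Pi_K$. By Duhamel's formula, the truncated evolution ends within $Q\nu\sqrt{K+1}$ of $\Pi_K\Psi_Q$, which is within $\nu$ of $\Psi_Q$. ∎

To choose $K$, define the seminorm $|\zeta|=\max_l\|P(\zeta_l)\|$ on $\mathbb C^{k\times d}$. The next lemma is a truncated form of Mehler's formula with a complex parameter. Its bound does not involve $d$.

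**Lemma 3.** *Let $\Phi:\mathbb C^{k\times d}\to\mathcal W$ be entire. Suppose $\|\Phi(\gamma+\mathrm iy)\|\le B$ for all real $\gamma,y$ with $|y|\le\rho$, where $B\ge1$ and $0<\rho\le1$. For $\nu\in(0,1/2)$, we have $\|(I-\Pi_K)\Phi\|\le\nu$ whenever*
$$
K\ge C\rho^{-2}\ln^2(NkB/\nu),
$$
*where $C$ is an absolute constant.*

*Proof.* Put $R=\sqrt{8\ln(16NkB/\nu)}$, $\kappa=\rho/R$ and $\lambda=\sqrt{1+\kappa^2}$. Let $y,y'$ be independent standard Gaussian matrices, and define
$$
F(\gamma)=\mathbb E_y\big[\Phi(\lambda\gamma+\mathrm i\kappa y)\,\mathbf 1_{|y|\le R}\big].
$$
Then $\|F(\gamma)\|\le B$ for all real $\gamma$.

The Ornstein–Uhlenbeck operator $(UF)(\gamma)=\mathbb E_{y'}F((\gamma+\kappa y')/\lambda)$ multiplies $\mathcal H_r$ by $\lambda^{-r}$. Since $\ln\lambda\ge\kappa^2/4$, the assumption on $K$ gives
$$
\|(I-\Pi_K)UF\|\le B\lambda^{-K}\le\nu/2.
$$

With $\zeta=y'+\mathrm iy$, we have
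$$
(UF)(\gamma)=\mathbb E\big[\Phi(\gamma+\kappa\zeta)\,\mathbf 1_{|y|\le R}\big].
$$
Let $E$ be the event $|\zeta|\le R$. It implies $|y|\le R$, because $\mathrm iP(y_l)$ is the anti-Hermitian part of $P(\zeta_l)$. By Fact 1 applied to $y$ and $y'$, we have $\Pr[E^c]\le4Nke^{-R^2/8}$.

Both $E$ and the law of $\zeta$ are invariant under $\zeta\mapsto e^{\mathrm i\theta}\zeta$. Averaging over $\theta$ and using the mean value property gives
$$
\mathbb E[\Phi(\gamma+\kappa\zeta)\mathbf 1_E]=\Phi(\gamma)\Pr[E].
$$
Hence $\|(UF)(\gamma)-\Phi(\gamma)\|\le2B\Pr[E^c]\le\nu/2$ for every real $\gamma$, and the claim follows. ∎

A circuit $V$ with sketch queries extends to an entire function of $\gamma$, with inverse queries continued as inverses. For Hermitian $A$ and arbitrary $E$, the Dyson series gives $\|e^{\mathrm i(A+E)}-e^{\mathrm iA}\|\le e^{\|E\|}-1$. So if $V$ contains at most $q$ queries, possibly partial ones, then
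$$
\|V(\gamma+\zeta)-V(\gamma)\|\le e^{q|\zeta|}-1\qquad(\gamma\text{ real},\ \zeta\text{ complex}).\tag{1}
$$

**Theorem 4.** *The ideal output of any algorithm making $Q$ sketch queries can be prepared within trace distance $\delta$ by replacing those queries with*
$$
O\big(Q^2\log(NkQ/\delta)\big)
$$
*queries to $U_P$ and $\operatorname{poly}(Q,\log(Nkd/\delta))$ gates. Its other operations are unchanged.*

*Proof.* By (1), each $\Psi_t$ satisfies the hypothesis of Lemma 3 with $\rho=1/Q$ and $B=e$. Take $\nu=(\delta/(NkQ))^{C}$ for a large constant $C$. Then $\sqrt K=O(Q\log(NkQ/\delta))$ suffices, and $\nu(1+Q\sqrt{K+1})\le\delta/2$. Apply Lemma 2. ∎

**Remark 3.** By measuring its memory, our simulation could also output $\gamma$ without further queries. Any simulation with this property and error at most $0.1$ needs $\Omega(Q^2/\alpha^2)$ queries when $Q/\alpha$ is large.

To see this, take $N=1$ and $P_j=\omega_j/\sqrt d$ with $\omega\in\{\pm1\}^d$, so that $U_P$ costs one phase query to $\omega$. Let $d$ be a small multiple of $Q^2/\alpha^2$. Phase estimation with $Q$ sketch queries returns $\langle\gamma_1,\omega\rangle$ within $0.01$, with probability at least $0.95$. The simulated joint laws of $\gamma$ and this estimate, for two neighbouring strings $\omega$, therefore differ by at least $1/2$ in total variation. But one query changes the overlap of the states for neighbouring strings by at most $2/d$, on average over the edges of the cube, as in the argument of Ambainis (2002). So $\Omega(d)$ queries are needed.

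### 4.2 Gibbs sampling without squaring

Theorem 4 would turn the $\sqrt n$ cost of a Gibbs sampler into $n$. We now show that this loss can be avoided.

Fix $n$, $\beta\ge2$ and $0<\xi\le1/(20n)$. Let a register $c$ describe an $n\times n$ matrix $H_c(\gamma)$ that is Hermitian for real $\gamma$. Assume that $H_c/\beta$ is block-encoded by a circuit, controlled on $c$, with at most two sketch queries. Put $z_c=\operatorname{tr}e^{-H_c}$.

Let $W_c$ prepare a maximally entangled state of two $n$-dimensional registers, and then apply the block-encoding of $\varphi(H_c/\beta)$ from Fact 3(b) to the first. Let $q\ge\beta$ bound its number of sketch queries; we may take $q=O(\beta\log(1/\xi))$. Let $\Pi$ be the projector onto success, and put
$$
M_c=W_c^{-1}\Pi W_c,\qquad p_c=\langle0|M_c|0\rangle=\tfrac1n\operatorname{tr}\varphi(H_c/\beta)^2.
$$
A *Gibbs trial* starts fresh registers in $|0\rangle$. It applies $(2|0\rangle\langle0|-I)(I-2M_c)$ exactly $\tau=\lfloor\sqrt n\rfloor$ times, and then applies $W_c$.

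Suppose $z_c\in[1/4,1]$. Then $H_c\succeq0$, so $\|\varphi(H_c/\beta)^2-e^{-H_c}/16\|_1\le n\xi$. A successful trial therefore yields $e^{-H_c}/z_c$ within trace distance $O(n\xi)$. Up to $O(n\xi)$, the success probability is
$$
\sin^2\!\Big((2\tau+1)\arcsin\sqrt{z_c/(16n)}\Big).\tag{2}
$$
The angle lies in $[0.12,0.8]$. So both (2) and its derivative in $z_c$ are bounded below by absolute constants. When $n\xi$ is small, $O(\log(1/\nu))$ trials thus give a copy of the Gibbs state and an estimate of $z_c$ within $10\%$, except with probability $\nu$.

**Theorem 5.** *There is an absolute constant $C_0$ with the following property. Let an algorithm make $J\ge1$ Gibbs trials and at most $Q_0\ge1$ other sketch queries, and put $\Lambda=2nNkJqQ_0/\delta$. Suppose that, in the ideal execution, each trial starts with $z_c(\gamma)>1$ with probability at most $\Lambda^{-C_0}$. Then the ideal output can be prepared within trace distance $\delta$ by replacing the sketch queries with*
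$$
\sqrt n\cdot\operatorname{poly}(J,q,Q_0,\log\Lambda)
$$
*queries to $U_P$, each accompanied by $\operatorname{poly}(J,q,Q_0,\log\Lambda,\log d)$ gates.*

*Proof.* In Steps 1–4 we fix $c$ and drop it from the notation. We also fix a real $\gamma$, and put $z_0=z(\gamma)$ and $\rho_0=1/(20q)$.

*Step 1: the partition function.* For $|\zeta|\le\rho_0$, inequality (1) gives
$$
\|H(\gamma+\zeta)-H(\gamma)\|\le\beta(e^{2\rho_0}-1)\le1/5.
$$
The Dyson series and Hölder's inequality for Schatten norms then give
$$
|z(\gamma+\zeta)-z_0|\le(e^{1/5}-1)z_0\le z_0/4.\tag{3}
$$
Moreover, any circuit with at most $2q$ queries has norm at most $2$ at $\gamma+\zeta$.

*Step 2: the success probability.* On all of $[-1,1]$ we have $|\varphi(x)|\le\frac12e^{-\beta x/2}+\xi$. So $0\le p\le(1+z)/n$ at every real point.

Let $y$ be real with $|y|\le\rho_1:=\rho_0/\ln(en)$, and put $F(\omega)=p(\gamma+\omega\ln(en)\,y)$. By Step 1, $|F|\le2$ on the unit disc, and $|F|\le2(1+z_0)/n$ on $[-1,1]$. The ratio of the first bound to the second is at most $n$.

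In the upper half-disc, the semicircle has harmonic measure $(4/\pi)\arctan t\le2t$ at the point $\mathrm it$. The two-constants theorem at $t=1/\ln(en)$ therefore gives
$$
|p(\gamma+\mathrm iy)|\le\frac{2(1+z_0)}n\,n^{2/\ln(en)}\le\frac{16(1+z_0)}n.\tag{4}
$$

*Step 3: the Grover iterates.* The identity $M^2=M$ also holds at complex points. So after $r$ iterations the state is $a_r|0\rangle+b_rM|0\rangle$, where $a_0=1$, $b_0=0$ and
$$
b_{r+1}=2a_r+b_r,\qquad a_{r+1}=a_r-2p\,b_{r+1}.
$$
With $\theta=\sqrt{|p|}$, this gives
$$
|a_{r+1}|+\theta|b_{r+1}|\le(1+2\theta)^2(|a_r|+\theta|b_r|).
$$
Thus $|a_r|\le e^{4\tau\theta}$ and $|b_r|\le2\tau e^{4\tau\theta}$ for $r\le\tau$.

At any moment of the trial, the state is such a vector followed by at most $2q$ queries. By (4), its norm at $\gamma+\mathrm iy$ is at most
$$
10\sqrt n\,\exp\!\big(16\sqrt{1+z_0}\big).\tag{5}
$$

*Step 4: an entire cutoff.* Let $\ell=\lceil C_0\log_2\Lambda\rceil$ and
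$$
\chi(z)=e^{-z}\sum_{r=0}^{\ell}\frac{z^r}{r!}.
$$
For $z\ge0$ we have $0\le\chi(z)\le1$. For $0\le z\le1$ we also have $1-\chi(z)\le2^{-\ell}$. By (3),
$$
|\chi(z(\gamma+\mathrm iy))|\le e^{-3z_0/4}\sum_{r\le\ell}\frac{(5z_0/4)^r}{r!}\le5^\ell e^{-z_0/2}.
$$
The product of this bound and (5) is at most $C_1\sqrt n\,5^\ell$, where $C_1$ is an absolute constant. This holds uniformly in $\gamma$ and $c$.

*Step 5: the whole algorithm.* Define $\Phi_t$ like $\Psi_t$, but apply $\sum_c\chi(z_c)|c\rangle\langle c|$ at the start of each trial. Then $\Phi_t$ is entire.

A modified trial, complete or partial, is a map $|c\rangle\mapsto|c\rangle|\phi_c\rangle$. By Step 4, its norm is at most $C_1\sqrt n\,5^\ell$ whenever $|y|\le\rho_1$. So Lemma 3 applies to $\Phi_t$ with
$$
\rho=\min\{\rho_1,1/Q_0\},\qquad B=e\,(C_1\sqrt n\,5^\ell)^J.
$$
It gives $\|(I-\Pi_K)\Phi_t\|\le\Lambda^{-C_0}$ with
$$
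\sqrt K=O\big(C_0J(Q_0+q\log(2n))\log\Lambda\big).
$$

For real $\gamma$ the cutoffs are contractions. Applied to the unmodified state at the start of a trial, a cutoff changes it by at most $2^{-\ell}+\Lambda^{-C_0/2}$ in $\mathcal W\otimes\mathcal H$, by hypothesis. A telescoping sum gives $\|\Psi_t-\Phi_t\|\le2J\Lambda^{-C_0/2}$. Hence
$$
\|(I-\Pi_K)\Psi_t\|\le3J\Lambda^{-C_0/2}.
$$

The algorithm makes $Q=O(Q_0+Jq\sqrt n)$ sketch queries. So the truncation error in Lemma 2 is $O(C_0\Lambda^{4-C_0/2})$, which is at most $\delta/2$ for large $C_0$. Lemma 2 now gives the stated cost. ∎

### 4.3 A meta-algorithm for quantum nominal solvers

Let $\mathcal D$ be a compact convex set of $n\times n$ density matrices, and let $f_1^0,\dots,f_m^0$ be continuous convex functions on it. Put
$$
F_i(X)=f_i^0(X)+\max_{u\in B^d}\operatorname{tr}(P_i(u)X),\qquad\mathrm{OPT}=\min_{X\in\mathcal D}\max_iF_i(X).
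$$
Let $\alpha$ be the normalization of the $(\epsilon,\delta/4)$-sketch.

**Definition 4 (Quantum nominal solver).** The solver makes at most $Q\ge1$ queries to a given block-encoding of $\alpha^{-1}\bigoplus_i\Delta_i$. Whenever the $\Delta_i$ are Hermitian and have norm at most $2$, it outputs a state $X\in\mathcal D$ that minimizes $\max_i\{f_i^0(X)+\operatorname{tr}(\Delta_iX)\}$ over $\mathcal D$ within $\epsilon$.

The solver must accept perturbations outside the ellipsoid. We need neither its inverse nor any other access to $\mathcal D$ and the $f_i^0$.

**Theorem 6.** *Given such a solver, one can prepare, within trace distance $\delta$, a state $X\in\mathcal D$ with $\max_iF_i(X)\le\mathrm{OPT}+6\epsilon$. Up to factors $\operatorname{poly}(1/\epsilon,\log(mn/\delta))$, this takes $m$ runs of the solver and $m^2Q^2$ queries to $U_P$.*

*Proof.* We run the method of Ben-Tal et al. on the sketch, for $T=\lceil9/\epsilon^2\rceil$ rounds, starting from $w_i^1=0\in B^k$.

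In round $t$, let $X_t$ be the solver's output for $\Delta_i=\widetilde P_i(w_i^t)$. Using Hadamard tests on fresh outputs, compute estimates $\hat g_i^t$ of the vectors $g_i^t=(\operatorname{tr}\widetilde P_{il}X_t)_l$ within Euclidean error $\epsilon$. Let $w_i^{t+1}$ be the projection of $w_i^t+\hat g_i^t/(3\sqrt T)$ onto $B^k$. At the end, rerun the solver for a uniformly random round. This produces $\bar X=\frac1T\sum_tX_t$.

With probability at least $1-\delta/2$, the sketch is good and all estimates are accurate. Then $\|\hat g_i^t\|\le3$, so online gradient ascent has regret at most $3\sqrt T\le\epsilon T$ (Zinkevich, 2003). Hence, for all $i$ and $w\in B^k$,
$$
\frac1T\sum_t\langle w,g_i^t\rangle\le\frac1T\sum_t\langle w_i^t,g_i^t\rangle+3\epsilon.
$$
Each nominal optimum is at most $\mathrm{OPT}+\epsilon$, so $f_i^0(X_t)+\langle w_i^t,g_i^t\rangle\le\mathrm{OPT}+2\epsilon$. Convexity and Theorem 1 give $F_i(\bar X)\le\mathrm{OPT}+6\epsilon$, and mixtures of such states satisfy the same bound. Apply Theorem 4 with error $\delta/2$. ∎

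## 5 Applications and examples

In Sections 5.1 and 5.2, the $A_i$ are Hermitian $n\times n$ matrices of norm at most $1$, block-encoded by an oracle controlled on $i$. Query counts include all data oracles. We write $\mathsf p$ for a factor $\operatorname{poly}(s,1/\epsilon,\log(mn/\delta))$.

### 5.1 Robust linear and semidefinite programming

Consider the program
$$
\exists?\;X\succeq0,\ \operatorname{tr}X=1:\qquad\operatorname{tr}\big((A_i+P_i(u))X\big)\le0\quad\forall u\in B^d,\ i\in[m].\tag{6}
$$
Right-hand sides are absorbed into the $A_i$. Let $F_i(X)$ be the maximum of the $i$-th left-hand side over $u$.

> **Algorithm 1 (ideal execution).** Take a sketch of accuracy $\epsilon$. Set $\eta=\epsilon/18$, $T=\lfloor36\epsilon^{-2}\ln n\rfloor+1$ and $H_1=\ln(2n)I$. For $t=1,\dots,T$:
>
> 1. Run Gibbs trials to obtain copies of $X_t\propto e^{-H_t}$ and an estimate $\hat z\in[1/4,1]$ of $\operatorname{tr}e^{-H_t}$ within $10\%$.
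> 2. Find $i$ with $F_i(X_t)\ge4\epsilon$, or certify that $F_i(X_t)\le6\epsilon$ for all $i$. In the second case, output $s$ copies of $X_t$ and stop.
> 3. Estimate $g=(\operatorname{tr}\widetilde P_{il}X_t)_l$ within Euclidean error $\epsilon/2$. Let $w$ be the normalized estimate, or $0$ if the estimate vanishes.
> 4. Set $L_t=A_i+\widetilde P_i(w)$ and $H_{t+1}=H_t+\eta L_t+\ln(2\hat z)I$.
>
> After $T$ rounds, output `INFEASIBLE`.

**Theorem 7.** *Program (6) can be $6\epsilon$-solved with error $\delta$ using $(\sqrt m+\sqrt n)\,\mathsf p$ queries and $(\sqrt m+\sqrt n)\,\mathsf p\operatorname{polylog}(2d)$ gates.*

*Proof.* Give the sketch and each estimation, search and state preparation an error of at most $\nu$, to be fixed below. In particular, take $\xi$ to be a small multiple of $\nu/n$. We first analyse the ideal execution when none of these steps fails.

A good sketch gives $\|L_t\|\le3$. We claim that $\operatorname{tr}e^{-H_t}\in[1/4,1]$ throughout. Its initial value is $1/2$. The shift by $\ln(2\hat z)$ moves it into $[0.45,0.56]$, and adding $\eta L_t$ changes it by a factor between $e^{-1/12}$ and $e^{1/12}$. So line 1 works as described in Section 4.2.

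For line 2, observe that
$$
F_i(X)=\operatorname{tr}(A_iX)+\Big[\operatorname{tr}\Big((X\otimes X)\sum_jP_{ij}\otimes P_{ij}\Big)\Big]^{1/2}.
$$
To block-encode the sum, apply $U_P$ to one register, and then $U_P^\dagger$ to the resulting index $j$ and the other register. Hadamard tests on $\operatorname{poly}(1/\epsilon)$ copies then estimate $F_i(X_t)$ within $\epsilon$, with probability at least $0.9$. Apply Fact 4 to the tests that accept when the estimate is at least $5\epsilon$. This uses $\sqrt m\,\mathsf p$ data queries, $\mathsf p$ copies and no sketch queries.

In line 3 we have $\langle w,g\rangle\ge\|g\|-\epsilon$. By Theorem 1,
$$
\operatorname{tr}(L_tX_t)\ge F_i(X_t)-2\epsilon\ge2\epsilon,
$$
whereas every feasible $X$ has $\operatorname{tr}(L_tX)\le\epsilon$. If a feasible program completed all $T$ rounds, Fact 5 would give $\epsilon T/2\le18\epsilon^{-1}\ln n$. This contradicts the choice of $T$, so the output is correct.

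It remains to simulate the sketch. Whatever the outcomes, $H_t/\beta$ has a block-encoding with two sketch queries for $\beta=\ln(2n)+T(2+\alpha)$. If the algorithm stops early, we pad it with trials on $H_1$.

The parameters $J,q,Q_0$ are polynomial in $s$, $1/\epsilon$ and $\log(mn/\nu)$. The probability that some trial starts with $z_c>1$ is at most $\nu$ times such a polynomial. Take $\nu=(\epsilon\delta/(smn))^{C}$ for a sufficiently large constant $C$. Then the ideal execution has error at most $\delta/2$, and Theorem 5 applies with error $\delta/2$. ∎

**Remark 4.** For $\epsilon<1/6$ and $\delta\le1/3$, at least $\Omega(\sqrt m+\sqrt n)$ queries are needed even when $P=0$, by the lower bound for unstructured search. With $n=1$ and $A_i\in\{0,1\}$, feasibility decides an OR of $m$ bits. With $m=1$ and $A_1$ a diagonal $0/1$ matrix, it decides an OR of $n$ bits.

Robust LPs over the simplex are the diagonal case of (6). For a constraint $(a_i+R_iu)^\top x\le0$, take $P_{ij}=\operatorname{diag}(R_ie_j)$. The normalization says that each row of $R_i$ has norm at most $1$. Measuring the output samples from an approximately feasible $x$. In the maximum-return portfolio example of Lim et al., $R_i$ is a multiple of the square root of a covariance matrix. The noise scale is then that multiple of the largest volatility of a single asset.

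### 5.2 Robust quadratic programming

Now consider
$$
\exists?\;x\in\mathbb C^n:\qquad\|(A_i+P_i(u))x\|^2-\operatorname{Re}\langle b_i,x\rangle-c_i\le0\quad\forall u\in B^d,\ 0\le i\le m.\tag{7}
$$
Constraint $0$ is $\|x\|^2\le1$, and it is relaxed in approximate solutions like the others. The vectors $b_i$ have norm at most $1$ and are block-encoded, controlled on $i$. The numbers $c_i\in[-1,1]$ are given by an oracle. A solution is encoded as the unit vector $|\hat x\rangle\propto(1,x)$.

These constraints are convex in $u$, so the concavity assumption of Lim et al. fails.

**Theorem 8.** *Program (7) can be $8\epsilon$-solved with error $\delta$ using $\sqrt m\,\mathsf p$ queries and $\sqrt m\,\mathsf p\operatorname{polylog}(2d)$ gates.*

*Proof.* Take a sketch of accuracy $\epsilon^3/5$. Let $F_i(x)$ and $\widetilde F_i(x)$ be the worst-case values of constraint $i$ under $P$ and $\widetilde P$. For a good sketch and $\|x\|\le1/\epsilon$,
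$$
|F_i(x)-\widetilde F_i(x)|\le(\epsilon^3/5)(2+3)\|x\|^2\le\epsilon.\tag{8}
$$

*Worst-case noise.* Suppose we have $i$ and $\mathsf p$ copies of $|\hat x\rangle$, where $\|x\|\le1/\epsilon$. Hadamard tests estimate $\|x\|$, $\operatorname{Re}\langle b_i,x\rangle$ and the Gram matrix of $A_ix,\widetilde P_{i1}x,\dots,\widetilde P_{ik}x$, to any accuracy $1/\mathsf p$.

What remains is to maximize an explicit quadratic function over $B^k$. This is a trust-region problem, which is solvable in polynomial time. We obtain $\widetilde F_i(x)$ within $\epsilon$, and a vector $w$ that attains it within $\epsilon$.

*Search.* Run this routine with a separate, independent sketch, simulated in its own memory by Theorem 4. By (8), the resulting circuit estimates $F_i(x)$ within $2\epsilon$, with probability at least $0.9$. It does not query the main sketch. Fact 4, with threshold $6\epsilon$, then finds $i$ with $F_i(x)\ge4\epsilon$ or certifies that $F_i(x)\le8\epsilon$ for all $i$.

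*Iteration.* Put $\Gamma=19/\epsilon$, $\lambda=\Gamma^2/(2\epsilon)$ and $T=\lfloor2\lambda/\epsilon\rfloor+1$. In round $t$, let $x_t$ minimize
$$
\lambda\|x\|^2+\sum_{r<t}\ell_r(x),
$$
and let $\phi_t$ be the minimum. Search at $x_t$, and output copies of $|\hat x_t\rangle$ if it is certified. Otherwise the search returns an index $i_t$. Compute $w_t$ with the main sketch, and set
$$
B_t=A_{i_t}+\widetilde P_{i_t}(w_t),\qquad\ell_t(x)=\|B_tx\|^2-\operatorname{Re}\langle b_{i_t},x\rangle-c_{i_t}.
$$
After $T$ rounds, output `INFEASIBLE`.

The iterate solves
$$
\Big(I+\frac1\lambda\sum_{r<t}B_r^2\Big)x_t=\frac1{2\lambda}\sum_{r<t}b_{i_r}.
$$
Hence $\|x_t\|\le(T-1)/(2\lambda)\le1/\epsilon$ for $t\le T$. After adjoining a coordinate fixed to $1$, Fact 3(c) prepares $|\hat x_t\rangle$ with $\mathsf p$ queries.

*Correctness.* By (8), $\ell_t(x_t)\ge2\epsilon$, and $\ell_t(x^*)\le\epsilon$ for every feasible $x^*$. Since $\|B_t\|\le3$, the gradient of $\ell_t$ at $x_t$ has norm at most $\Gamma$. Strong convexity gives
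$$
\phi_{t+1}\ge\phi_t+\min_x\big\{\lambda\|x-x_t\|^2+\ell_t(x_t)-\Gamma\|x-x_t\|\big\}\ge\phi_t+\tfrac32\epsilon.
$$
As $\phi_1=0$, completing $T$ rounds on a feasible program would give $\frac32\epsilon T\le\phi_{T+1}\le\lambda+\epsilon T$. This contradicts the choice of $T$.

Choose the failure probabilities and preparation errors to sum to at most $\delta/2$. The main sketch is queried only $\mathsf p$ times, so Theorem 4 completes the proof. ∎

The factor $\sqrt m$ is necessary, by taking $c_i\in\{0,-1\}$ and the other data of constraints $1,\dots,m$ to be zero.

**Remark 5.** The quadratic programs of Ben-Tal et al. have non-Hermitian data. These are covered by Hermitian dilation, provided that both $\sum_j|j\rangle\otimes P_{ij}$ and $\sum_j|j\rangle\otimes P_{ij}^\dagger$ are block-encoded. The sine is odd, so each $B_r$ remains off-diagonal in block form, and the iterates vanish on the added coordinates. This includes minimum-variance portfolios with uncertain factor loadings, when short sales are allowed and positions are bounded in Euclidean norm.

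### 5.3 Uncertain linear matrix inequalities

The constraints in (6) are scalar. Robust SDP becomes NP-hard when a matrix inequality must hold for every noise vector (Ben-Tal and Nemirovski, 1998). For $x$ in the simplex of $\mathbb R^m$, let
$$
f(x)=\max_{u\in B^d}\lambda_{\max}\Big(\sum_ix_i\big(A_i+P_i(u)\big)\Big).
$$

**Corollary 9.** *Suppose the Hermitian data are given explicitly, with $\|A_i\|\le1$ and $\sum_jP_{ij}^2\preceq I$. With probability at least $0.9$, a classical algorithm finds $x$ with $f(x)\le\min f+7\epsilon$, using $d\cdot(2mn)^{O(\epsilon^{-2}\log(1/\epsilon))}$ arithmetic operations.*

*Proof.* Apply Theorem 1, without the sine, to $P_j=\bigoplus_iP_{ij}$. Replace $B^k$ by a grid that is an $\epsilon$-net and has $O(1/\epsilon)^k$ points. For a good sketch, the map from $w$ to the perturbation is $2$-Lipschitz. The two replacements therefore change $f$ by at most $3\epsilon$, uniformly in $x$.

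The result is an ordinary SDP with one $n\times n$ block per grid point. Solve it within $\epsilon$. ∎

## 6 Discussion and conclusion

For block-encoded Hermitian ellipsoidal noise, robustness preserves the optimal quantum dependence on $m$ and $n$, up to polylogarithmic factors, for trace-one SDPs and for convex quadratic programs over the ball. With a general nominal solver the overhead is polynomial in $m$, $1/\epsilon$ and the solver's query count.

The noise memory matters when the running time is sublinear in the matrix dimension. If time polynomial in $N$ is acceptable, one can instead remove $d$ by estimating the entries of $\sum_jP_j\otimes P_j$.

The results have the usual limits of this model. The block-encodings must be supplied, and the output is a quantum state. The error is additive at the scale of $\|\sum_jP_j^2\|^{1/2}$, which can be much larger than $\max_{u\in B^d}\|P(u)\|$. Our powers of $1/\epsilon$ are large and have not been optimized.

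Two questions remain. Can the quadratic overhead in Theorem 4 be avoided by a simulation that cannot reveal its sketch? And which non-ellipsoidal uncertainty sets admit a similar memory?
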